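# Airy statistics for the singular value gaps of a Block Markov Chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral methods count the clusters of a Block Markov Chain by deciding where the singular values of its transition count matrix turn from signal into noise. Attaching an error probability to this decision requires knowing how the leading noise singular values fluctuate. We determine the joint limit law of their gaps. Consider a chain on $n$ states with positive cluster transition probabilities, observed for any polynomial number $\ell_n\ge n^{1+c}$ of steps. The gaps then have order $\ell_n^{1/2}n^{-7/6}$, and after an explicit rescaling they converge to the gaps of the Airy$_1$ point process. This holds although the count matrix has dependent entries and unequal variances, and may be very sparse. The result answers a question of Van Vuren, Cronk and Sanders in this range. It identifies which gap thresholds are consistent, and it yields a test for the number of clusters whose limiting null distribution contains no unknown parameters.

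**Keywords:** Block Markov Chains, number of clusters, edge universality, sparse random matrices.

**MSC2020:** 60B20, 60J10, 62H30, 62M02.

## 1 Introduction

When a data set is reported to contain $K$ clusters, one would like to know how strong the evidence for that number is. Spectral methods read $K$ off from a break in a sequence of singular values. Noise produces breaks too, so the evidence must be weighed against the distribution of the gaps that noise creates.

We find this distribution for Block Markov Chains (BMCs) [2]. In this model for sequential data, $n$ states fall into $K$ clusters, and a $K\times K$ matrix $p$ governs the transitions between clusters. One observes a trajectory $X_0,\dots,X_{\ell_n}$ and forms the count matrix
$$\hat N_{x,x'}=\sum_{t=0}^{\ell_n-1}\mathbb 1[X_t=x,\ X_{t+1}=x'].$$

### 1.1 Main results

Van Vuren, Cronk and Sanders [1] built a consistent estimator of $K$ on a separation of scales. With $r=\operatorname{rank}(p)$, the first $r$ singular values of the (trimmed) count matrix have order $\ell_n/n$, and the others are $O_{\mathbb P}(\sqrt{\ell_n/n})$. They noted that the gaps between the noise singular values should be far smaller, and left their scaling open [1, Section 3.4.1].

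Theorem 3.1 gives the scaling, the constant and the joint limit law. For positive $p$ and every polynomial path length $\ell_n\ge n^{1+c}$,
$$\Bigl(\frac{\sigma_{r+i}(\hat N)-\sigma_{r+i+1}(\hat N)}{\chi^{1/3}(2n)^{-2/3}\sqrt{\ell_n/n}}\Bigr)_{i\le k}\ \Rightarrow\ (\mathfrak a_i-\mathfrak a_{i+1})_{i\le k}.$$
Here $\chi$ is an explicit constant and $\mathfrak a_1>\mathfrak a_2>\cdots$ is the Airy$_1$ process. The same limit holds for the leading gaps of $\hat N$ after its block averages are subtracted. To our knowledge, these are the first limit laws at the scale of individual noise singular values for the count matrix of a Markov chain. They are new even for $K=1$.

There are two statistical consequences. Corollary 3.2 shows exactly how small a consistent gap threshold can be. Corollary 3.3 gives an estimator of $K$ with a prescribed limiting error probability, also when $p$ is rank deficient.

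### 1.2 Overview of related literature

**Spectra of BMCs.** Cluster recovery for known $K$ is studied in [2]. The order of $\|\hat N-\mathbb E\hat N\|$ was found in [3], the limiting singular value distribution in [4, 5], and the limit of the rescaled norm in [5]. These results describe the spectrum at scale $\sqrt{\ell_n/n}$. The gaps are smaller by a factor $n^{2/3}$.

**Testing the number of communities or signals.** Tracy–Widom tests for Stochastic Block Models were introduced in [8, 9]. Our sequential test on residual matrices follows the scheme of Lei [9]. Removing unknown constants by taking ratios of gaps is due to Onatski [10]; see also [6, 11]. For rectangular matrices with independent entries and unequal variances, Ding and Yang [6, Corollary III.4] prove edge universality when the average degree exceeds $n^{2/3+c}$. That would correspond to $\ell_n\ge n^{5/3+c}$ here. For balanced Stochastic Block Models, [12] reaches degree $n^{1/3+c}$.

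**Sparse random matrices.** For very sparse Erdős–Rényi graphs, the spectral edge fluctuates by much more than the eigenvalue spacing [14, 15]. Building on [13, 14, 15], Huang and Yau [16] constructed a random edge around which Airy statistics hold at every polynomial sparsity. This is the closest precedent for our theorem. It concerns independent entries of equal variance. The edge universality result for correlated entries in [20] concerns dense matrices with decaying correlations. In $\hat N$, by contrast, each row sum agrees with the corresponding column sum up to one.

**Proof techniques.** We follow the three-step strategy described in [18]. Its relaxation step is due to Landon and Yau [17], and we quote the version for singular values from [6]. High-order self-consistent equations and recursive moment bounds come from [13, 14], and our a priori bound follows the pattern of [19]. The gain from taking the imaginary part of a self-consistent equation is used in [15]. We add two ingredients. One is an integration by parts formula that reroutes a step of the trajectory. The other is a translation invariant argument that never requires a formula for the random edge.

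## 2 Preliminaries

### 2.1 Block Markov Chains

Let $\mathcal V_1,\dots,\mathcal V_K$ partition $[n]$, where $K$ is fixed, and let $p$ be a fixed stochastic matrix with stationary distribution $\pi$. The BMC jumps from $x\in\mathcal V_k$ to $x'\in\mathcal V_l$ with probability $p_{kl}/|\mathcal V_l|$. We start it in equilibrium, and write $Y_t$ for the cluster of $X_t$.

**Assumption 1.** For all $k,l$, we have $|\mathcal V_k|/n\to\alpha_k>0$ and $p_{kl}>0$.

**Assumption 2.** For some $\mathfrak c>0$, we have $n^{1+\mathfrak c}\le\ell_n\le n^{1/\mathfrak c}$.

Under Assumption 2, the trimming step of [1] removes no states when $n$ is large.

We call the clusters *distinguishable* if no two of them have both the same row and the same column in the matrix $(\pi_kp_{kl}/(\alpha_k\alpha_l))_{k,l}$. The condition $I(\alpha,p)>0$ of [1, 2] implies this.

### 2.2 The edge constants

Let $a,b$ range over the $2K$ symbols $k^+,k^-$, and put $\alpha_{k^\pm}=\alpha_k$. Define
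$$S^\infty_{k^+l^-}=\pi_kp_{kl}/\alpha_k,\qquad S^\infty_{l^-k^+}=\pi_kp_{kl}/\alpha_l,$$
with all other entries zero. Note that $\alpha_aS^\infty_{ab}=\alpha_bS^\infty_{ba}$. For $\operatorname{Im}z>0$, the system
$$1+\bigl(z+(S^\infty\mathfrak m)_a\bigr)\mathfrak m_a=0\tag{1}$$
has a unique solution with positive imaginary parts. Each $\mathfrak m_a(z)$ is the Stieltjes transform of a compactly supported probability measure [21]. Let $E_+$ be the largest point in these supports.

For $E>E_+$, the vector $\mu(E)=-\mathfrak m(E)$ is positive and decreasing, and $1/\mu+S^\infty\mu=E$. It therefore has a finite limit $\mu$ as $E\downarrow E_+$. By dominated convergence, $\mathfrak m(E_++i\eta)\to-\mu$ as $\eta\downarrow0$.

Differentiation gives $(1-\operatorname{diag}(\mu^2)S^\infty)(-\mu')=\mu^2$. Hence the Perron root of $\operatorname{diag}(\mu^2)S^\infty$ is below one for $E>E_+$. At $E_+$ it equals one, since otherwise the implicit function theorem would continue $\mathfrak m$ real-analytically through $E_+$. So there is a unique positive vector $\rho$ such that
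$$1/\mu_a+(S^\infty\mu)_a=E_+,\qquad \mu_a^2(S^\infty\rho)_a=\rho_a,\qquad \tfrac12\sum_a\alpha_a\rho_a=1.\tag{2}$$
We set
$$\chi=\tfrac12\sum_a\alpha_a(\rho_a/\mu_a)^3,\qquad \Delta_n=\chi^{1/3}(2n)^{-2/3}\sqrt{\ell_n/n}.$$
For example, $K=1$ gives $E_+=2$ and $\chi=1$.

At $(z,\mathfrak m)=(E_+,-\mu)$, the Jacobian of (1) in $\mathfrak m$ is $\operatorname{diag}(1/\mu)-\operatorname{diag}(\mu)S^\infty$. Its kernel is spanned by $\rho$, and its left kernel by $\nu_a=-\alpha_a\rho_a/(2\mu_a)$. Moreover,
$$\nu\cdot(-\mu)=1,\qquad \sum_a\nu_a\rho_a(S^\infty\rho)_a=-\chi\neq0.\tag{3}$$
Thus this point is a nondegenerate fold of (1). In particular, $-\mu$ is an isolated solution at $z=E_+$.

### 2.3 Notation

Write $\delta_i(M)=\sigma_i(M)-\sigma_{i+1}(M)$ for the singular value gaps of a matrix $M$. The points $\mathfrak a_i$ are the joint limit of $n^{2/3}(\lambda_i-2)$ for the Gaussian orthogonal ensemble with spectrum $[-2,2]$. They are almost surely distinct.

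An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(n^{-C})$ for every $C$. We write $U\prec U'$ if $|U|\le n^\epsilon U'$ w.o.p. for every $\epsilon>0$. The symbol $\operatorname{avg}$ denotes a uniform average.

## 3 The limit law and two estimators

### 3.1 The gaps at the edge of the noise

Let $\bar N$ be obtained by averaging $\hat N$ over each block $\mathcal V_k\times\mathcal V_l$, and put $N^{\rm res}=\hat N-\bar N$.

**Theorem 3.1.** *Let Assumptions 1 and 2 hold, and let $r=\operatorname{rank}(p)$. For every fixed $k$, each of the vectors*
$$\bigl(\delta_{r+i}(\hat N)/\Delta_n\bigr)_{i\le k}\qquad\text{and}\qquad\bigl(\delta_i(N^{\rm res})/\Delta_n\bigr)_{i\le k}$$
*converges in distribution to $(\mathfrak a_i-\mathfrak a_{i+1})_{i\le k}$.*

The proof is in Appendix A. We first show that the spectrum has a square-root shape around its own largest noise singular value, almost down to the scale of the gaps. We then replace a fraction of about $n^{-1/3}$ of the transitions by Gaussian noise, which produces Airy statistics. The replacement may move each singular value by many gap lengths. We show that, in distribution and to leading order, it acts as a common translation, which the gaps do not see.

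### 3.2 Thresholding the gaps

Fix an upper bound $\bar K$, and define $\hat K^{\rm gap}=\max\{i\le\bar K:\delta_i(\hat N)\ge\gamma_n\}$.

**Corollary 3.2.** *Let Assumptions 1 and 2 hold, with $\bar K>\operatorname{rank}(p)$ and $\gamma_n=o(\ell_n/n)$. Then $\mathbb P[\hat K^{\rm gap}=\operatorname{rank}(p)]\to1$ if and only if $\gamma_n=\omega(\ell_n^{1/2}n^{-7/6})$.*

The threshold may thus be a factor $n^{2/3}$ smaller than in [1, Proposition 3.1]. Like that estimator, $\hat K^{\rm gap}$ finds $K$ only if $p$ has full rank.

### 3.3 A calibrated estimator of the number of clusters

With $j=2\bar K$, define
$$\mathsf T(M)=\frac{\sigma_1(M)-\sigma_{j+1}(M)}{\sigma_{j+1}(M)-\sigma_{j+2}(M)},\qquad \mathsf T_\infty=\frac{\mathfrak a_1-\mathfrak a_{j+1}}{\mathfrak a_{j+1}-\mathfrak a_{j+2}}.$$

**Algorithm 1.** The input is a trajectory, a bound $\bar K$, a critical value $\gamma$ and a clustering routine. For $k=1,\dots,\bar K$:

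1. Use the routine to partition $[n]$ into at most $k$ sets.
2. Subtract from $\hat N$ its block averages for this partition, and call the result $N_k^{\rm res}$.
3. If $\mathsf T(N^{\rm res}_k)\le\gamma$, stop and return $\hat K=k$.

If no $k$ is accepted, return $\hat K=\bar K+1$.

**Corollary 3.3.** *Let Assumptions 1 and 2 hold, let the clusters be distinguishable, and let $\bar K\ge K$. Suppose that for $k=K$ the routine returns the true partition with probability tending to one. Then*
$$\mathsf T(N^{\rm res}_K)\Rightarrow\mathsf T_\infty,\qquad \mathsf T(N_k^{\rm res})=\Omega_{\mathbb P}\bigl(n^{2/3}\sqrt{\ell_n/n}\bigr)\quad\text{for }k<K.$$
*Hence, if $\gamma$ is a continuity point of the law of $\mathsf T_\infty$, then $\mathbb P[\hat K<K]\to0$ and $\mathbb P[\hat K=K]\to\mathbb P[\mathsf T_\infty\le\gamma]$.*

See [2] for exact recovery with known $K$ when $\ell_n=\omega(n\ln n)$. The law of $\mathsf T_\infty$ depends only on $\bar K$, so $\gamma$ can be chosen without knowing $\alpha$ or $p$.

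### 3.4 Discussion

**The role of mixing.** We prove the theorem conditionally on the cluster sequence. The statement for $N^{\rm res}$ therefore holds for any cluster sequence whose transition frequencies converge to positive limits. That sequence need not be Markovian, stationary or rapidly mixing.

**Limitations.** Our assumptions are stronger than those of [1]. We use positivity of $p$ to exchange transitions for Gaussian noise in every block. We use Assumption 2 to absorb losses of size $n^\epsilon$, so path lengths $n(\ln n)^\beta$ remain open. We also make no claim about the fluctuations of $\sigma_{r+1}(\hat N)$ around a deterministic value.

## References

[1] T. van Vuren, T. Cronk, J. Sanders. Estimating the number of clusters of a Block Markov Chain. arXiv:2407.18287.

[2] J. Sanders, A. Proutière, S.-Y. Yun. Clustering in block Markov chains. *Ann. Statist.*, 2020.

[3] J. Sanders, A. Senen-Cerda. Spectral norm bounds for block Markov chain random matrices. *Stochastic Process. Appl.*, 2023.

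[4] J. Sanders, A. Van Werde. Singular value distribution of dense random matrices with block Markovian dependence. *Stochastic Process. Appl.*, 2023.

[5] A. Van Werde, J. Sanders. Sharp concentration for sums of matrices with Markovian dependence through universality. arXiv:2307.11632.

[6] X. Ding, F. Yang. Tracy–Widom distribution for heterogeneous Gram matrices with applications in signal detection. *IEEE Trans. Inform. Theory*, 2022. arXiv:2008.04166.

[7] X. Ding, F. Yang. Edge statistics of large dimensional deformed rectangular matrices. *J. Multivariate Anal.*, 2022. arXiv:2009.00389.

[8] P. Bickel, P. Sarkar. Hypothesis testing for automated community detection in networks. *J. R. Stat. Soc. B*, 2016.

[9] J. Lei. A goodness-of-fit test for stochastic block models. *Ann. Statist.*, 2016.

[10] A. Onatski. Testing hypotheses about the number of factors in large factor models. *Econometrica*, 2009.

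[11] Y. Wu, X. Ding, J. Zhang, W. Lan, C.-L. Tsai. A spectral inference method for determining the number of communities in networks. arXiv:2603.04315.

[12] J. Y. Hwang, J. O. Lee, W. Yang. Local law and Tracy–Widom limit for sparse stochastic block models. *Bernoulli*, 2020.

[13] J. O. Lee, K. Schnelli. Local law and Tracy–Widom limit for sparse random matrices. *Probab. Theory Related Fields*, 2018.

[14] J. Huang, B. Landon, H.-T. Yau. Transition from Tracy–Widom to Gaussian fluctuations of extremal eigenvalues of sparse Erdős–Rényi graphs. *Ann. Probab.*, 2020.

[15] Y. He, A. Knowles. Fluctuations of extreme eigenvalues of sparse Erdős–Rényi graphs. *Probab. Theory Related Fields*, 2021.

[16] J. Huang, H.-T. Yau. Edge universality of sparse random matrices. arXiv:2206.06580.

[17] B. Landon, H.-T. Yau. Edge statistics of Dyson Brownian motion. arXiv:1712.03881.

[18] L. Erdős, H.-T. Yau. *A Dynamical Approach to Random Matrix Theory*. AMS, 2017.

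[19] Y. He, A. Knowles, R. Rosenthal. Isotropic self-consistent equations for mean-field random matrices. *Probab. Theory Related Fields*, 2018.

[20] J. Alt, L. Erdős, T. Krüger, D. Schröder. Correlated random matrices: band rigidity and edge universality. *Ann. Probab.*, 2020.

[21] O. Ajanki, L. Erdős, T. Krüger. Quadratic vector equations on complex upper half-plane. *Mem. Amer. Math. Soc.*, 2019.

## A Remaining proofs

### A.1 Reduction to a fixed cluster sequence

Given the cluster sequence $Y$, the states $X_t$ are independent and uniform on $\mathcal V_{Y_t}$, and $\bar N=\mathbb E[\hat N\mid Y]$. Let $\ell_{kl}$ count the transitions of $Y$ from $k$ to $l$, and put
$$\theta=\sqrt{n/\ell_n}\le n^{-\mathfrak c/2}.$$

**Theorem A.1.** *Let Assumptions 1 and 2 hold. For each $n$, fix a cluster sequence, in such a way that $\ell_{kl}/\ell_n\to\pi_kp_{kl}$. Let $A_0$ be a deterministic $n\times n$ matrix that is constant on blocks, with $\|A_0\|\le n^C$. Suppose for some fixed $r\ge0$ that its first $r$ singular values tend to infinity and the others tend to zero. Then, for every fixed $k$,*
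$$\bigl(\delta_{r+i}(N^{\rm res}+\theta^{-1}A_0)/\Delta_n\bigr)_{i\le k}\Rightarrow(\mathfrak a_i-\mathfrak a_{i+1})_{i\le k}.$$

**Proof of Theorem 3.1 assuming Theorem A.1.** With probability tending to one, $|\ell_{kl}-\ell_n\pi_kp_{kl}|\le n^{1/4}\sqrt{\ell_n}$ for all $k,l$. Condition on any sequence of such paths. For $N^{\rm res}$, take $A_0=0$. For $\hat N$, take $A_0=\theta\bar N$, whose nonzero singular values are those of the $K\times K$ matrix with entries
$$\frac{\theta\ell_{kl}}{\sqrt{|\mathcal V_k||\mathcal V_l|}}=\frac{\theta\ell_n\pi_kp_{kl}}{\sqrt{|\mathcal V_k||\mathcal V_l|}}+O(n^{-1/4}).$$
The leading matrix has rank $r$, and its nonzero singular values have order $1/\theta$. ∎

**Proof of Corollary 3.2.** By [1, Corollary A.2], $\delta_r(\hat N)=\Theta_{\mathbb P}(\ell_n/n)$. If $\gamma_n/\Delta_n\to\infty$, consistency now follows from Theorem 3.1.

Otherwise $\gamma_n\le C\Delta_n$ along a subsequence, and there $\liminf\mathbb P[\hat K^{\rm gap}>r]\ge\mathbb P[\mathfrak a_1-\mathfrak a_2>C]$. This is positive, because the logarithms of the upper tails of $\mathfrak a_1$ and $\mathfrak a_2$ are asymptotic to $-\frac23s^{3/2}$ and $-\frac43s^{3/2}$, respectively. ∎

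**Proof of Corollary 3.3.** For $k=K$, apply Theorem 3.1.

For $k<K$, the matrix $N^{\rm res}_k-N^{\rm res}$ has rank at most $j$. By Weyl's inequalities,
$$\sigma_{2j+2}(N^{\rm res})\le\sigma_{j+2}(N_k^{\rm res})\le\sigma_{j+1}(N_k^{\rm res})\le\sigma_1(N^{\rm res}).$$
The denominator of $\mathsf T$ is thus $O_{\mathbb P}(\Delta_n)$. Also $\sigma_1(N^{\rm res})=O_{\mathbb P}(\sqrt{\ell_n/n})$, by Lemma A.3 below.

By the pigeonhole principle, some estimated cluster contains at least a fraction $1/k$ of each of two true clusters. Let $v$ be the difference of the uniform probability vectors on the two intersections. Then $\|v\|=O(n^{-1/2})$, and the matrix subtracted in step 2 annihilates $v$ on both sides. Distinguishability gives $\|v^\intercal\bar N\|+\|\bar Nv\|=\Omega_{\mathbb P}(\ell_nn^{-3/2})$. Hence $\sigma_1(N_k^{\rm res})$, and with it the numerator, is $\Omega_{\mathbb P}(\ell_n/n)$. ∎

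The rest of the appendix proves Theorem A.1.

### A.2 Interpolation and integration by parts

The *dilation* of an $n\times n$ matrix $M$ is $\left(\begin{smallmatrix}0&M\\M^\intercal&0\end{smallmatrix}\right)$. Its eigenvalues are $\pm\sigma_i(M)$. We label its coordinates $x^+$ and $x^-$, for $x\in[n]$. The *twin* of $i=x^\pm$ is $\bar i=x^\mp$. The block $a=k^\pm$ is $\{x^\pm:x\in\mathcal V_k\}$, and $n_a$ is its size. Put
$$V_{ij}=e_ie_j^\intercal+e_je_i^\intercal,\qquad V_t=V_{X_t^+,X_{t+1}^-}.$$

Let $0\le\tau'\le\tau\le n^{-1/4}$. For $i\in k^+$ and $j\in l^-$, define
$$s^0_{ij}=\frac{\theta^2\ell_{kl}}{|\mathcal V_k||\mathcal V_l|},\qquad s'_{ij}=s^0_{ij}-\frac\tau n,\qquad s_{ij}=s'_{ij}+\frac{\tau'}n.$$
All three have order $1/n$. Extend them symmetrically, and by zero to indices of equal sign. A time $t$ *matches* this pair $(i,j)$ if $(Y_t,Y_{t+1})=(k,l)$.

Let the $\beta_t$ be independent Bernoulli variables with mean $s'_{ij}/s^0_{ij}$, where $(i,j)$ is any pair that $t$ matches. Let $Z$ be the dilation of an independent matrix of i.i.d. $\mathcal N(0,1/n)$ entries, and let $A$ be the dilation of $A_0$. We study
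$$H=A+W,\qquad W=\theta\sum_t(\beta_tV_t-\mathbb E\beta_tV_t)+\sqrt{\tau'}Z.$$
For $\tau=\tau'=0$, this is the dilation of $\theta N^{\rm res}+A_0$. For $i\in a$ and $j\in b$, set $S_{ab}=n_bs_{ij}$, $S'_{ab}=n_bs'_{ij}$ and $\hat A_{ab}=n_bA_{ij}$. Both $S$ and $S'$ converge to $S^\infty$. All estimates below are uniform in $\tau$ and $\tau'$.

**Moves.** Let $i=x^+$ and $j=x'^-$. A *move* at $(i,j)$, or equivalently at $(j,i)$, is the following random operation.

With probability $s'_{ij}/s_{ij}$, pick a matching time $t$ uniformly, and reset $(X_t,X_{t+1},\beta_t)$ to $(x,x',1)$. This changes $H$ to $\tilde H=H+h(V_{ij}+R)$, where $h=\theta$ and
$$R=-\beta_tV_t+\beta_{t-1}\bigl(V_{X_{t-1}^+,\bar i}-V_{t-1}\bigr)+\beta_{t+1}\bigl(V_{\bar j,X_{t+2}^-}-V_{t+1}\bigr).\tag{A.1}$$
Terms outside the trajectory are omitted. Let $\mathcal X=\{X_u^\pm:t-1\le u\le t+2\}$, taken before the reset. Each summand of $R$ joins an index in $\mathcal X$ to an index in $\mathcal X\cup\{\bar i,\bar j\}$. For a function $f$ of $H$, put $\tilde f=f(\tilde H)$ and $\nabla f=(\tilde f-f)/h$.

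With the remaining probability, take $R=0$, $\mathcal X=\emptyset$ and $h\to0$. Then $\tilde f=f$, and $\nabla f$ is the derivative in direction $V_{ij}$.

We write $\langle U\rangle$ for the average of $U$ over the move at $(i,j)$, and
$$[U]=\Bigl(\frac1n\sum_{i,j}s_{ij}\langle|U|^2\rangle\Bigr)^{1/2}.$$

A *functional* is a smooth function of $H$ that is bounded, together with its gradient, by a power of $n$. We write $U\preceq U'$ if $|\mathbb EU|\le n^\epsilon\mathbb EU'+n^{-C}$ for all $\epsilon,C>0$ and large $n$. All random variables below have polynomially bounded moments. We may therefore use bounds that hold w.o.p. when proving $\preceq$.

**Lemma A.2.** *For functionals $f$ and $\Phi$,*
$$\mathbb E\bigl[(W_{ij}f-s_{ij}\langle\nabla f\rangle)\Phi\bigr]=s_{ij}\,\mathbb E\langle\tilde f\,\nabla\Phi\rangle.$$

*Proof.* By independence, conditioning on $\beta_t=1$ and $V_t=V_{ij}$ amounts to the reset. The discrete part of $W_{ij}$ therefore contributes $s'_{ij}\,\mathbb E\operatorname{avg}_t(\tilde f-f)/\theta$ to $\mathbb E[W_{ij}f]$. Adding Gaussian integration by parts gives $\mathbb E[W_{ij}f]=s_{ij}\mathbb E\langle\nabla f\rangle$. Apply this to $f\Phi$, and use $\nabla(f\Phi)=(\nabla f)\Phi+\tilde f\nabla\Phi$. ∎

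By Chernoff's bound, w.o.p. every state is visited at most $C\ell_n/n$ times. On this event, every $\phi\ge0$ satisfies
$$\Bigl\langle\sum_{u\in\mathcal X}\phi(u)\Bigr\rangle\le C\operatorname{avg}_u\phi(u).\tag{A.2}$$

**Lemma A.3.** *For every $\epsilon>0$, w.o.p. $\|W\|\le E_++\epsilon$.*

*Proof.* We use the following case of [5, (2.9), (2.11), (2.12)]. Let $U=\sum_tU_t$ be a sum of centered symmetric $2n\times2n$ matrices. Suppose that $U_t$ is a function of the $t$th term of a Markov sequence whose terms at distance two are independent. Suppose also that $\max_t\|U_t\|\le n^{-c}$, $\|\sum_t\operatorname{Cov}(U_t)\|\le n^{-c}$ and $\|\sum_t\mathbb EU_t^2\|=O(1)$. Then, for deterministic $Q\succ0$, w.o.p.
$$\|U\|\le(1+\epsilon)\|Q^{-1}+\mathbb E[UQU]\|+\epsilon.$$

Apply this to the discrete part of $W$, with the sequence $(X_t,X_{t+1},\beta_t)$. The three parameters are $O(\theta)$, $O(1/n)$ and $O(1)$. Let $Q$ be diagonal, with value $\mu_a$ on block $a$. The matrices $\mathbb E[V_tQV_{t+1}]$ and $\mathbb E[V_t]Q\mathbb E[V_u]$ have entries $O(n^{-3})$, and $\theta^2\ell_n=n$. Up to $O(1/n)$ in norm, $\mathbb E[UQU]$ is thus diagonal with value $(S'\mu)_a$ on block $a$. Now use (2). The Gaussian part of $W$ has norm $o(1)$ w.o.p. ∎

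### A.3 A priori bounds on the resolvent

For $z=E+i\eta$, let $G=(H-z)^{-1}$ and $g_i=G_{ii}$, and define
$$m=\operatorname{avg}_ig_i,\qquad\mathbf m_a=\operatorname{avg}_{i\in a}g_i,\qquad\zeta_a=z+(S\mathbf m)_a,\qquad M=1+\max_{u,v}|G_{uv}|.$$
We often use the Ward identity $\sum_u|G_{uv}|^2=\operatorname{Im}g_v/\eta$. Bounds that hold w.o.p. at each $z$ will hold simultaneously in $z$, by Lipschitz continuity and a polynomially fine net.

For a move, put $\mathcal U=\{i,j,\bar i,\bar j\}\cup\mathcal X$ and $\Sigma_v=\sum_{u\in\mathcal U}|G_{uv}|$. When $\theta M=o(1)$, the resolvent expansion of $\tilde G$ around $G$ converges, and gives
$$|\nabla G_{uv}|\le C\Sigma_u\Sigma_v\quad\text{for all }u,v,\qquad|\tilde G_{uv}|\le C\Sigma_v\quad\text{for }u\in\mathcal U.\tag{A.3}$$
The resolvent identity reads
$$\nabla G_{jv}=-g_j\tilde G_{iv}-G_{ji}\tilde G_{jv}-(GR\tilde G)_{jv}.\tag{A.4}$$
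In the last term, the twin entry $G_{j\bar j}$ multiplies some $\tilde G_{uv}$ with $u\in\mathcal X$. Hence
$$|\nabla G_{jv}+g_j\tilde G_{iv}|\le CM^2\Bigl(|G_{ji}|+|G_{j\bar i}|+\sum_{u\in\mathcal X}(|G_{ju}|+|G_{uv}|)+\theta|G_{j\bar j}|\Bigr).\tag{A.5}$$

For $i\in a$, define $D_{iv}=(WG)_{iv}+(S\mathbf m)_aG_{iv}$. The identity $HG=1+zG$ and Lemma A.2 give
$$\mathbb 1_{i=v}+\zeta_aG_{iv}=D_{iv}+(AG)_{iv},\tag{A.6}$$
$$\mathbb E[D_{iv}\Phi]=\sum_js_{ij}\,\mathbb E\bigl\langle(\nabla G_{jv}+g_jG_{iv})\Phi+\tilde G_{jv}\nabla\Phi\bigr\rangle.\tag{A.7}$$
The rows of $AG=1+(z-W)G$ coincide within each block. Averaging over the block and using Lemma A.3, we find that for bounded $z$, w.o.p.
$$|(AG)_{iv}|\le C/n+Cn^{-1/2}\|Ge_v\|.\tag{A.8}$$

**Lemma A.4.** *For every $c_*>0$ there is $c_0\in(0,c_*)$ with the following property. For every $\epsilon>0$, w.o.p.,*
$$|G_{iv}+\mu_a\mathbb 1_{i=v}|\le c_*\qquad\text{for all } a,\ i\in a,\ v,\quad|E-E_+|\le c_0,\quad n^{-1+\epsilon}\le\eta\le c_0.$$

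*Proof.* Fix $\delta>0$ small compared with $\epsilon$ and $\mathfrak c$. Suppose first that $M\le n^\delta$ w.o.p. at a given $z$, and put $\xi=n^{C\delta}(\theta+n^{-\epsilon/2})$. The Ward identity, (A.2), (A.3), (A.5) and (A.8) give
$$|(AG)_{iv}|+\sum_js_{ij}\bigl\langle|\nabla G_{jv}+g_jG_{iv}|+|\tilde G_{jv}|\bigr\rangle\le\xi.$$
Since $\nabla(AG)=-AG(V_{ij}+R)\tilde G$, (A.6) also gives $|\nabla D_{iv}|\le n^{C\delta}$. Taking $\Phi=\overline{D_{iv}}|D_{iv}|^{2q-2}$ in (A.7) yields
$$\mathbb E|D_{iv}|^{2q}\le C_q\,\xi\,\mathbb E|D_{iv}|^{2q-1}+C_q\,\xi n^{C\delta}\,\mathbb E(|D_{iv}|+\xi)^{2q-2}.$$
Thus $D_{iv}\prec n^{C\delta}\sqrt\xi$, and w.o.p.
$$\mathbb 1_{i=v}+\zeta_aG_{iv}=o(1),\qquad1+\zeta_a\mathbf m_a=o(1).\tag{A.9}$$

Choose a small sphere around $-\mu$ that contains no solution of (1) at $z=E_+$. Then choose $c_0$ so small that $\mathfrak m(E_++ic_0)$ lies inside the sphere, and that the left side of (1) is bounded away from zero on the sphere whenever $|z-E_+|\le2c_0$.

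Let $\Omega_k$ be the part of the stated domain where $\eta\ge n^{-k\delta/2}$. Suppose that $M\le n^\delta$ on $\Omega_k$ w.o.p.; this is trivial for $k=1$. Then (A.9) holds on $\Omega_k$. At $E_++ic_0$, compactness and uniqueness in (1) imply $\mathbf m=\mathfrak m+o(1)$. By continuity, $\mathbf m$ stays inside the sphere on all of $\Omega_k$. The first part of (A.9) now proves the claim on $\Omega_k$.

Finally, $\eta M$ is nondecreasing in $\eta$, because $|\partial_\eta G_{uv}|\le M/\eta$. So $M\le n^\delta$ on $\Omega_{k+1}$. A bounded number of steps covers the domain. ∎

Fix a sufficiently small $c_*$. From now on $z$ lies in
$$\Omega=\{|E-E_+|\le c_0/2,\ n^{-5/7}\le\eta\le c_0/2\}.$$
We use the quantities
$$\Upsilon=\operatorname{Im}m+\frac1{n\eta},\qquad\Psi=\sqrt{\frac\Upsilon{n\eta}},\qquad\varpi=\theta+n^{-1/7}.$$
They always satisfy $1/(n\eta)\le\Psi\le\Upsilon$. By Lemma A.4 and the Ward identity, w.o.p. $M\le C$, $\operatorname{Im}m\ge c\eta$ and $cn^{-1/2}\le\Psi\le C\varpi$.

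Lemma A.4 at $\eta=n^{-1+\epsilon}$ shows that unit eigenvectors with eigenvalue within $c_0$ of $E_+$ have entries $\prec n^{-1/2}$. The other eigenvalues contribute $O(\eta)$ to $\operatorname{Im}G_{uv}$. Therefore, uniformly in the indices and the move,
$$\operatorname{Im}G_{uv}\prec\Upsilon,\qquad\operatorname{avg}_u|G_{uv}|^2+\operatorname{avg}_u\Sigma_u^2\prec\Psi^2,\qquad[\Sigma_v]+|(AG)_{iv}|\prec\Psi.\tag{A.10}$$
By the resolvent expansion, the first bound also holds for $\tilde G$. By (A.3), every block average $f$ of a fixed power of the $g_i$ satisfies $\nabla f\prec\Psi^2$.

Call a functional $f$ a *coefficient* if $f\prec1$ and $\nabla f\prec\Psi^2$. The block averages just mentioned are coefficients, and so is $1/\zeta_a$. So are the entries of
$$\mathcal M=(\operatorname{diag}\zeta-\hat A)^{-1}.$$
Indeed, $\hat A$ is self-adjoint for the weights $n_a$, so always $\|\mathcal M\|\le C/\eta$. Its eigenvalues either diverge or vanish, and w.o.p. $\operatorname{Re}\zeta_a\ge c$. Taking the Schur complement with respect to the two corresponding subspaces shows that $\|\mathcal M\|\le C$ w.o.p.

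Call a positive functional $\Xi\ge n^{-C}$ a *control* if $\nabla\Xi\prec\Xi/(n\eta)$. Both $\Upsilon$ and $\Psi$ are controls, as are products of powers of controls.

**Lemma A.5.** *Let $T$ be a functional, $\Xi$ a control, and $0\le B\prec n\eta\,\Xi$. Suppose that $T\Phi\preceq\Xi|\Phi|+B[\nabla\Phi]$ for all functionals $\Phi$. Suppose also that $B[\nabla T]\prec\Xi^2$, and that $\tilde T-T\prec\Xi$ for all moves. Then $T\prec\Xi$.*

*Proof.* Put $U=T/\Xi$ and $\Phi=\overline U|U|^{2q-2}/\Xi$. Then
$$\nabla\Phi\prec(1+|U|)^{2q-1}\Bigl(\frac{|\nabla T|}{\Xi^2}+\frac1{n\eta\,\Xi}\Bigr).$$
Hence $|U|^{2q}\preceq(1+|U|)^{2q-1}$ for every $q$. Hölder's and Markov's inequalities give $U\prec1$. ∎

The dependence between consecutive transitions enters through
$$\Lambda=|G_{ij}|+\sum_{u\in\{i,j\}}\ \sum_{v\in\{\bar i,\bar j\}\cup\mathcal X}|G_{uv}|.$$
The Ward identity controls every term of $[\Lambda]$ except the twin entries.

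**Lemma A.6.** *We have (a) $[\Lambda]\prec\Psi$, and (b) $\operatorname{avg}_{i\in a}G_{iv}\prec\sqrt\varpi\,\Psi$.*

*Proof.* (a) Let $T=\operatorname{avg}_i|G_{i\bar i}|^2$, so that $[\Lambda]\prec\Psi+\sqrt T$. Every term in the expansion of $\tilde G_{i\bar i}$ or $\tilde G_{j\bar i}$ contains an entry occurring in $\Lambda$. Hence $|\nabla G_{i\bar i}|+|\nabla G_{j\bar i}|\le C\Lambda$. With (A.5), this gives
$$[\nabla G_{j\bar i}+g_jG_{i\bar i}]+[\tilde G_{j\bar i}]\prec\Psi+\theta\sqrt T.$$

Let $\Phi=\Psi^{-2}(1+T/\Psi^2)^{q-1}$. By (A.3) and (A.10), $\nabla T\prec\Psi^2$, so $\nabla\Phi\prec\Phi$. For $i\in a$, put $\Phi_i=\overline{G_{i\bar i}}\,\Phi/\zeta_a$. For a move at $(i,j)$ we then have $|\Phi_i|+|\nabla\Phi_i|\prec\Lambda\Phi$. By (A.6), (A.7) and Cauchy–Schwarz,
$$T\Phi=\operatorname{avg}_i\bigl(D_{i\bar i}+(AG)_{i\bar i}\bigr)\Phi_i\preceq(\Psi+\theta\sqrt T)(\Psi+\sqrt T)\Phi.$$
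Young's inequality absorbs the terms containing $T$ into the left side, leaving $T\Phi\preceq\Psi^2\Phi$. Thus $(1+T/\Psi^2)^q\preceq(1+T/\Psi^2)^{q-1}$ for every $q$, and $T\prec\Psi^2$.

(b) Put $T_a=\operatorname{avg}_{i\in a}G_{iv}$. Averaging (A.6) gives
$$T_a=\sum_b\mathcal M_{ab}\bigl(\operatorname{avg}_{i\in b}D_{iv}+O(1/n)\bigr).$$
By (A.3) and (A.4), $|\nabla G_{jv}+g_jG_{iv}|\le C(\theta+\Lambda)\Sigma_v$. So (A.7) and part (a) yield
$$T_a\Phi\preceq\varpi\Psi|\Phi|+\Psi[\nabla\Phi].$$
Also $\nabla T_a\prec\Psi\Sigma_v$, whence $[\nabla T_a]\prec\Psi^2$ and $\tilde T_a-T_a\prec\theta\Psi$. Apply Lemma A.5 with $\Xi=\sqrt\varpi\Psi$ and $B=\Psi$. ∎

### A.4 A system of self-consistent equations

In the expansions of $\tilde G_{ii}$ and $\tilde G_{ij}$, every term involving $R$ contains two entries occurring in $\Lambda$. The other terms are summed by inverting a $2\times2$ matrix. With $\mathsf d=(1+hG_{ij})^2-h^2g_ig_j$, this gives
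$$\tilde G_{ii}=\frac{g_i}{\mathsf d}+O(h\Lambda^2),\qquad\tilde G_{ij}=\frac{G_{ij}+hG_{ij}^2-hg_ig_j}{\mathsf d}+O(h\Lambda^2).\tag{A.11}$$
Solving (A.4) together with its counterpart for $\nabla G_{iv}$ gives
$$\tilde G_{jv}=\frac{G_{jv}-hg_jG_{iv}}{1-h^2g_ig_j}+O(h\Lambda\Sigma_v).\tag{A.12}$$

Call a random variable $T$ *negligible* if
$$T\Phi\preceq\Psi^2|\Phi|+\Psi[\nabla\Phi]\quad\text{for all functionals }\Phi.$$
This class contains every $T\prec\Psi^2$. It is closed under finite sums, conjugation, and multiplication by coefficients. Fix an integer $L$ with $\theta^L\le1/n$. Since $1/n\le C\Psi^2$ w.o.p., power series in $\theta$ may be truncated at order $L$ with negligible error.

**Lemma A.7.** *For fixed $k,k'\ge0$, let $O^{k,k'}_{aa'}=\operatorname{avg}_{i\in a,\,v\in a'}g_i^kG_{iv}g_v^{k'}$. The entries of $O^{k,k'}$ and of $\hat AO^{0,k'}$ are negligible.*

*Proof.* Write $\equiv$ for equality up to a negligible term and $\theta$ times a finite combination, with coefficients, of entries of such matrices $O$. Let $f=g_i^kG_{jv}g_v^{k'}$. By (A.3), (A.11) and (A.12),
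$$\tilde f=\frac{g_i^k(G_{jv}-hg_jG_{iv})g_v^{k'}}{(1-h^2g_ig_j)^{k+1}}+O\bigl(h(\Lambda+\Sigma_v)\Sigma_v\bigr).$$
So $\nabla f$ has leading term $-g_jg_i^kG_{iv}g_v^{k'}$. Each further term of the series has a factor $h$ and exactly one factor $G_{iv}$ or $G_{jv}$. After averaging over $i,j,v$, it becomes $\theta$ times a coefficient times an entry of some $O$. The error averages to $\prec\Psi^2$, by Lemma A.6(a). Moreover $\operatorname{avg}_v|\tilde f|\prec\Psi$.

Lemma A.2 therefore gives $\operatorname{avg}_{i\in a,v\in a'}g_i^kD_{iv}g_v^{k'}\equiv0$. By (A.6),
$$\zeta_aO^{k,k'}_{aa'}\equiv\bigl(\operatorname{avg}_{i\in a}g_i^k\bigr)(\hat AO^{0,k'})_{aa'}.$$
For $k=0$, multiplication by $\mathcal M$ shows that $O^{0,k'}\equiv0$. The same relation then gives $\hat AO^{0,k'}\equiv0$, and hence $O^{k,k'}\equiv0$ for every $k$. Iterating $L$ times leaves only negligible terms. ∎

For $0\le k\le L$, put $y_{a,k}=\theta^k\operatorname{avg}_{i\in a}g_i^{k+1}$. With the convention $\theta y_{a,-1}=1$, define the real quadratic polynomials
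$$\mathcal P_{a,k}(z,y)=\theta y_{a,k-1}+\Bigl(z+\sum_bS_{ab}y_{b,0}\Bigr)y_{a,k}+\sum_bS'_{ab}\sum_{q=1}^{L-k}\binom{k+q}{q}y_{a,k+q}\,y_{b,q}.$$

**Proposition A.8.** *For every functional $\Phi$, each component of $\mathcal P=\mathcal P(z,y(z))$ satisfies*
$$\mathcal P\,\Phi\preceq\Psi^2|\Phi|+\varpi[\nabla\Phi],\qquad(\operatorname{Im}\mathcal P)\,\Phi\preceq\Psi^2|\Phi|+\Upsilon[\nabla\Phi].$$

*Proof.* Let $f=g_i^kG_{ij}$. From $1+zg_i=(HG)_{ii}$ we obtain
$$\theta y_{a,k-1}+zy_{a,k}=\theta^k(\hat AO^{0,k})_{aa}+\theta^k\operatorname{avg}_{i\in a}\sum_jW_{ij}f.$$
Expanding (A.11) to first order in $G_{ij}$ gives
$$\nabla f=-\frac{g_i^{k+1}g_j}{(1-h^2g_ig_j)^{k+1}}+G_{ij}\,\phi_k(h,g_i,g_j)+O(\Lambda^2).$$
Here $\phi_k$ is a convergent power series in $h$ whose coefficients are polynomials in $g_i,g_j$.

Apply $\theta^k\operatorname{avg}_{i\in a}\sum_js_{ij}\langle\cdot\rangle$. The last two terms become negligible, by Lemmas A.7 and A.6(a). Up to $O(\theta^L)$, the first becomes minus the part of $\mathcal P_{a,k}$ that is quadratic in $y$. Hence, up to a negligible term,
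$$\mathcal P_{a,k}=\theta^k\operatorname{avg}_{i\in a}\sum_j\bigl(W_{ij}f-s_{ij}\langle\nabla f\rangle\bigr).$$
Now apply Lemma A.2 to $f$ and to $\operatorname{Im}f$, using $|\tilde f|\le C(\theta+\Lambda)$ and $\operatorname{Im}\tilde f\prec\Upsilon$. ∎

### A.5 The shape of the spectrum at its random edge

The coefficients of $\mathcal P$ converge to those with $\theta=0$ and $S=S'=S^\infty$. The limiting system vanishes at $z=E_+$, $y_{\cdot,0}=-\mu$, and $y_{\cdot,k}=0$ for $k\ge1$. Its Jacobian in $y$ is block diagonal there. The block $k=0$ is the Jacobian of (1), and the other blocks equal $\operatorname{diag}(1/\mu)$.

By (3), the implicit function theorem applies to the equations $\mathcal P=0$ and $\det\partial_y\mathcal P=0$. For large $n$ they thus have a real, deterministic solution $(z^*,y^*)$ that converges to this point. The equations with $k\ge1$ show that
$$y^*_{a,k}=O(\theta)\quad\text{for }k\ge1.\tag{A.13}$$

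Let $J=\partial_y\mathcal P(z^*,y^*)$, and let $\mathcal Q$ be the part of $\mathcal P$ that is quadratic in $y$. Write $\underline y=\sum_an_ay_{a,0}/(2n)$, so that $m=\underline y$, and put $m^*=\underline{y^*}$. Normalize the right and left null vectors of $J$ by $\underline{\rho^*}=1$ and $\nu^*\cdot y^*=1$. Then $\chi^*=-\nu^*\cdot\mathcal Q(\rho^*)$ converges to $\chi$. Set
$$u=z-z^*,\qquad w=y-y^*,\qquad\Theta=m-m^*,\qquad w_\perp=w-\Theta\rho^*.$$
There is a bounded real matrix $J^\dagger$ with $w_\perp=J^\dagger Jw$. We have the exact identities
$$\mathcal P=Jw+u(y^*+w)+\mathcal Q(w),\qquad\Pi:=\nu^*\cdot\mathcal P=u+u\,\nu^*\cdot w+\nu^*\cdot\mathcal Q(w).\tag{A.14}$$
Finally, let $\Gamma=(|w|^2+|u|^2+(n\eta)^{-2})^{1/2}$. Then $\Upsilon\le C\Gamma$, so $\Gamma$ is a control. Also $\Gamma\le Cc_*$ w.o.p.

**Proposition A.9.** *Let $\lambda_\star$ be the $(r+1)$st largest eigenvalue of $H$. There is $c_1>0$ such that, for every $\epsilon>0$, the following hold w.o.p.*

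1. *The $r$ largest eigenvalues tend to infinity, and $\lambda_\star=E_++o(1)$.*
2. *On $\Omega$, we have $\Gamma\asymp|m-m^*|+1/(n\eta)$.*
3. *If $|z-\lambda_\star|\le c_1$ and $\eta\ge n^{-2/3+\epsilon}$, then*
$$m(z)-m^*=\bigl(1+o(1)+O(|z-\lambda_\star|^{1/2})\bigr)\sqrt{(z-\lambda_\star)/\chi},$$
*and the relative error is at most $1/2$.*

*Proof.* We may take $\epsilon$ small.

*Step 1: Two probabilistic bounds.* Combine Proposition A.8 with Lemma A.5. For $T=\mathcal P_{a,k}$, take $B=\varpi$ and $\Xi=\sqrt\varpi\Psi$, and use $\nabla\mathcal P\prec\Psi^2$. For $T=\operatorname{Im}\Pi$, take $B=\Upsilon$ and $\Xi=\Psi\sqrt{\Upsilon\Gamma}\ge c\Psi^2$. Here we use $\nabla\Pi\prec\Gamma\Psi^2$, which follows from (A.14). We conclude that w.o.p., throughout $\Omega$,
$$|\mathcal P|\le\varpi^{1/3}\Upsilon,\qquad|\operatorname{Im}\Pi|\le n^{\epsilon/4}\,\Upsilon\sqrt{\Gamma/(n\eta)}.\tag{A.15}$$
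The remaining steps are deterministic.

*Step 2: Reduction to one equation.* Put $\varrho=\varpi^{1/3}+\Gamma$, which is small, and note that $|\operatorname{Im}w|\le C\operatorname{Im}m$. From (A.14) and (A.15),
$$|u|+|w_\perp|\le C\varrho\Gamma,\qquad|\operatorname{Im}w_\perp|\le C(\eta+\varrho\Upsilon).$$
The first bound proves part 2. Next write
$$\Pi=u-\chi^*\Theta^2+\mathcal E.\tag{A.16}$$
The error $\mathcal E$ is a real bilinear form in $(u,w_\perp)$ and $w$, so
$$|\mathcal E|\le C\varrho\Gamma^2,\qquad|\operatorname{Im}\mathcal E|\le C\Gamma(\eta+\varrho\Upsilon).\tag{A.17}$$

Suppose that the disc of radius $\eta/2$ around $z$ lies in $\Omega$. Harnack's inequality and $|m'|\le\operatorname{Im}m/\eta$ show that $\Gamma\le C\Gamma(z)$ on this disc. Since $\Pi$ is holomorphic, the gradient estimate for the harmonic function $\operatorname{Im}\Pi$ gives
$$|\Pi'(z)|\le Cn^{\epsilon/4}n^{-1/2}(\Gamma/\eta)^{3/2}.\tag{A.18}$$

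*Step 3: Locating the edge.* Let $\eta_1=n^{-2/3+\epsilon}$, so that $1/(n\eta_1)=n^{-3\epsilon/2}\sqrt{\eta_1}$. At $z=z^*\pm c_0/4+i\eta_1$, the bounds above give $\chi^*\Theta^2=u(1+O(c_*))+o(1)$. Hence $\operatorname{Re}(\Theta^2)$ vanishes at some intermediate point $z_0=E_0+i\eta_1$. At that point, the imaginary part of (A.16) gives
$$|\chi^*\Theta^2-i\eta_1|\le|\operatorname{Im}\Pi|+|\mathcal E|\le C(n^{-\epsilon/2}+\varrho)(|\Theta|^2+\eta_1).$$
It follows first that $\Gamma(z_0)\le C\sqrt{\eta_1}$, and then that
$$E_0=E_++o(1),\qquad\chi^*\Theta(z_0)^2=i\eta_1+o(\eta_1),\qquad\mathcal E(z_0)=o(\eta_1).$$

*Step 4: The square root.* Let $\eta\ge\eta_1$ and $\kappa=|z-E_0|\le2c_1$, with $c_1$ small. Join $z_0$ to $z$ by moving vertically to $E_0+i\kappa$, and then along the circle of radius $\kappa$ around $E_0$.

Suppose that $\chi^*|\Theta(z')|^2\le2|z'-E_0|$ at every point $z'$ of this path. Then $\Gamma(z')\le C|z'-E_0|^{1/2}$, and integrating (A.18) gives
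$$|\Pi(z)-\Pi(z_0)|\le Cn^{\epsilon/4}n^{-1/2}\bigl(\kappa^{1/4}+\kappa^{3/4}\eta^{-1/2}\bigr)\le Cn^{-\epsilon/2}\kappa.$$
Subtracting (A.16) at the two points yields
$$|\chi^*\Theta(z)^2-(z-E_0)|\le(o(1)+C\sqrt\kappa)\,\kappa.\tag{A.19}$$
This strictly improves the supposed bound. That bound holds at $z_0$, and initial segments of our paths are paths of the same kind. By continuity, (A.19) holds unconditionally. Since $\operatorname{Im}\Theta>0$, the function $\Theta$ follows the principal square root.

*Step 5: The eigenvalue $\lambda_\star$ is close to $E_0$.* Let $z=E_0+\kappa+i\eta_1$, with $n^{-2/3+5\epsilon}\le\kappa\le c_1$. By (A.19), $\operatorname{Re}\Theta\asymp\Gamma\asymp\sqrt\kappa$. The imaginary part of (A.16) reads
$$2\chi^*\operatorname{Re}\Theta\,\operatorname{Im}m=\eta_1-\operatorname{Im}\Pi+\operatorname{Im}\mathcal E.$$
By (A.15) and (A.17),
$$\operatorname{Im}m\le C\eta_1/\sqrt\kappa+(o(1)+C\sqrt\kappa)\Upsilon.$$
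Here $\eta_1/\sqrt\kappa=o(1/(n\eta_1))$. For small $c_1$ we obtain $\operatorname{Im}m<1/(2n\eta_1)$, so $E_0+\kappa$ is not an eigenvalue.

Lemma A.3 and Weyl's inequality show that the $r$ largest eigenvalues diverge and that $\lambda_\star<E_0+c_1$. Hence $\lambda_\star\le E_0+n^{-2/3+5\epsilon}$.

Conversely, suppose that no eigenvalue lies within distance $\kappa\in[\eta_1,c_1]$ of $E_0$. Then
$$\operatorname{Im}m(E_0+i\eta_1)/\eta_1\le2\operatorname{Im}m(E_0+i\kappa)/\kappa,$$
and (A.19) forces $\kappa\le C\eta_1$.

Thus $|\lambda_\star-E_0|\le n^{-2/3+5\epsilon}$. We may therefore replace $E_0$ by $\lambda_\star$ in (A.19) when $\eta\ge n^{-2/3+6\epsilon}$. Renaming $\epsilon$ finishes the proof. ∎

### A.6 Exchanging transitions for Gaussian noise

Fix $\epsilon\in(0,1/100)$ so small that $n^{12\epsilon}\sqrt\varpi\to0$, and set
$$\eta_0=n^{-2/3},\qquad\eta_*=n^\epsilon\eta_0,\qquad\tau_1=n^{-1/3+\epsilon}.$$
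Let $H_\tau$ denote $H$ with $\tau'=\tau$. For fixed $d_1>0$ and real $d_2,\dots,d_k$, define
$$F^\circ(H)=\Bigl(\min_{1\le q\le k}\bigl\{d_q+(\lambda_{r+1}-\lambda_{r+q})/\eta_0\bigr\}\Bigr)_+,$$
where $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $H$.

**Proposition A.10.** *We have $\mathbb EF^\circ(H_0)-\mathbb EF^\circ(H_{\tau_1})\to0$.*

*Proof. Step 1: Smoothing.* Let $\eta=n^{-2\epsilon}\eta_0$, and define
$$\vartheta(x)=\frac12+\frac{2\arctan x-\arctan(x/2)}\pi,\qquad\mathcal N(E)=\sum_q\vartheta\Bigl(\frac{\lambda_q-E}\eta\Bigr)-r.$$
The function $\vartheta$ is increasing, and $|\vartheta(x)-\mathbb 1_{x>0}|\le C(1+|x|)^{-3}$. Choose a smooth $\phi$ with values in $[0,1]$ that equals $1$ on $(-\infty,1/3]$ and $0$ on $[2/3,\infty)$. With $I=[E_+-c_0/4,E_++c_0/4]$, put
$$F_E=\bigl(1-\phi(\mathcal N(E))\bigr)\prod_{q=1}^k\phi\bigl(\mathcal N(E+d_q\eta_0)-q+1\bigr),\qquad F=\frac1{\eta_0}\int_IF_E\,dE.$$
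Replacing $\vartheta$ by $\mathbb 1_{x>0}$ turns $F$ into $F^\circ$, w.o.p.

Work on the event of Proposition A.9. For $\kappa\ge\eta_*$, at most $Cn\kappa^{3/2}$ eigenvalues lie within $\kappa$ of $\lambda_\star$. Summing over dyadic distances, eigenvalues at distance of order at least $\eta_*$ from a point near $\lambda_\star$ cause a smoothing error $O(n\eta^3\eta_*^{-3/2})=O(n^{-7\epsilon})$ there.

Thus $\mathcal N(E)\le o(1)$ for $E\ge\lambda_\star+\eta_*$, while $\mathcal N(E+d_1\eta_0)\ge1-o(1)$ for $E\le\lambda_\star-\eta_*$. A move, or part of one, changes $\mathcal N$ by $O(\theta)$. So $F_E$, and all derivatives used below, vanish unless
$$|E-\lambda_\star|\le\eta_*.\tag{A.20}$$
Over this window, the integrated smoothing error is $O(\eta n^{3\epsilon/2}+\eta_*n^{-7\epsilon})=o(\eta_0)$. Therefore $\mathbb EF=\mathbb EF^\circ+o(1)$.

Let $\mathcal L(z)=\operatorname{Im}\operatorname{tr}\log(H-z)$. We can write $F_E=f((\mathcal L(z_\iota))_\iota)$, where $f$ has bounded derivatives and does not depend on $E$. The finitely many points $z_\iota$ are fixed translates of $E$, with imaginary part $\eta$ or $2\eta$. Writing $f_\iota$ for the partial derivatives,
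$$\partial_EF_E=-2n\sum_\iota f_\iota\operatorname{Im}m(z_\iota).\tag{A.21}$$

Under (A.20), Proposition A.9 gives $|m-m^*|\le C\sqrt{\eta_*}$ at height $\eta_*$ above each $z_\iota$. Now use that $\operatorname{Im}z\,\operatorname{Im}m(z)$ increases with $\operatorname{Im}z$, and that $|m'|\le\operatorname{Im}m/\operatorname{Im}z$. We find that at each $z_\iota$,
$$\Psi+\Upsilon+\Gamma\le\psi:=n^{-1/3+4\epsilon}.$$

*Step 2: Differentiating in $\tau$.* For a reset at $(i,j)$ and time $t$, let $\varphi(h_1,h_2)=F_E(H+h_1V_{ij}+h_2R)$. The parameter $\tau$ enters through the Gaussian variance, the centering, and the law of the $\beta_t$. These give the three terms in
$$\partial_\tau\mathbb EF_E=n\,\mathbb E\operatorname{avg}_{i,j,t}\Bigl(\tfrac12\varphi_{11}(0,0)+\theta^{-1}\varphi_1(0,0)-\theta^{-2}\bigl(\varphi(\theta,\theta)-\varphi(0,\theta)\bigr)\Bigr).$$
Here $i$ and $j$ are uniform among indices of sign $+$ and $-$, and $t$ is uniform among matching times. By Taylor's formula, the expression being averaged equals
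$$-\varphi_{12}(0,0)-\theta^{-2}\operatorname{Rem}[\varphi].$$
The linear operator $\operatorname{Rem}$ extracts the terms of order at least three from $\varphi(\theta,\theta)-\varphi(0,\theta)$. It integrates third derivatives over $[0,\theta]^2$ against measures of total mass $O(\theta^3)$.

*Step 3: The dependence between transitions.* With $G_\iota=G(z_\iota)$,
$$\varphi_{12}(0,0)=\sum_{\iota,\iota'}f_{\iota\iota'}\operatorname{Im}\operatorname{tr}(G_\iota V_{ij})\operatorname{Im}\operatorname{tr}(G_{\iota'}R)-\sum_\iota f_\iota\operatorname{Im}\operatorname{tr}(G_\iota V_{ij}G_\iota R).$$
Fix $t$. Each summand of $R$ in (A.1) is independent of at least one of $i$ and $j$. In the corresponding terms above, that index occurs in exactly one resolvent entry. Averaging over its block gives a factor $\prec\sqrt\varpi\psi$, by Lemma A.6(b). The other factor is either the imaginary part of a resolvent entry or is bounded by $\Lambda$. By (A.10) and Lemma A.6(a),
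$$\operatorname{avg}_{i,j,t}\varphi_{12}(0,0)\prec\sqrt\varpi\,\psi^2.$$

*Step 4: The higher-order terms act as a translation.* The derivatives of $\mathcal L(z_\iota)$ in $(h_1,h_2)$ of orders one to three are imaginary parts of real polynomials in resolvent entries. They are therefore $\prec\psi$, and the chain rule gives
$$\theta^{-2}\Bigl(\operatorname{Rem}[\varphi]-\sum_\iota f_\iota\operatorname{Rem}[\mathcal L(z_\iota)]\Bigr)\prec\theta\psi^2,$$
with $f_\iota$ evaluated at $H$.

Expand $\operatorname{tr}\log(1+\theta G(V_{ij}+R))-\operatorname{tr}\log(1+\theta GR)$ in powers of $\theta$. Words containing only $R$ cancel. Words containing both $V_{ij}$ and $R$ have two factors bounded by $\Lambda$. Words containing only $V_{ij}$ sum to $\log((1+\theta G_{ij})^2-\theta^2g_ig_j)$. Thus $\theta^{-2}\operatorname{Rem}[\mathcal L]$ is the imaginary part of
$$-\sum_{q\ge1}\frac{\theta^{2q}(g_ig_j)^{q+1}}{q+1}+2G_{ij}\sum_{q\ge1}\theta^{2q-1}(g_ig_j)^q+O(\theta\Lambda^2).$$
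By Lemmas A.6(a) and A.7, the average of this expression is $-Q(y)$ plus $\theta$ times a negligible term, where
$$Q(y)=\sum_{a=k^+,\ b=l^-}\frac{n_an_b}{n^2}\sum_{q=1}^L\frac{y_{a,q}\,y_{b,q}}{q+1}.$$

The quadratic form $Q$ involves only coordinates with $q\ge1$, whose imaginary parts are $O(\theta\operatorname{Im}m)$. Let $Q'$ be its gradient at $y^*$. This vector is deterministic, and it is $O(\theta)$ by (A.13). Under (A.20),
$$\operatorname{Im}Q(y)=Q'\cdot\operatorname{Im}y+O(\theta\psi^2).$$
Moreover, (A.14) gives $\operatorname{Im}y=\rho^*\operatorname{Im}m+J^\dagger\operatorname{Im}\mathcal P+O(\psi^2)$. Therefore
$$\operatorname{Im}Q(y)=c_\tau\operatorname{Im}m+Q'\cdot J^\dagger\operatorname{Im}\mathcal P+O(\theta\psi^2),\qquad c_\tau=Q'\cdot\rho^*.$$
The number $c_\tau$ is deterministic and does not depend on $z$.

We bound the negligible terms by their definition, and the term with $\operatorname{Im}\mathcal P$ by Proposition A.8. In both cases we take $\Phi=f_\iota$. This functional is bounded, $\nabla\Phi\prec\psi$, and both vanish w.o.p. outside (A.20). Collecting the estimates and using (A.21),
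$$\Bigl|\partial_\tau\mathbb EF_E+\frac{c_\tau}2\,\partial_E\mathbb EF_E\Bigr|\le n^{1+\epsilon}\sqrt\varpi\,\psi^2\,\mathbb P\bigl[|E-\lambda_\star|\le\eta_*\bigr]+n^{-10}.$$

Integrate over $E\in I$. The translation term contributes only boundary values, at which $F_E=0$ w.o.p. The probabilities integrate to at most $2\eta_*$. Hence $|\partial_\tau\mathbb EF|\le n^{1/3+11\epsilon}\sqrt\varpi$. Over $0\le\tau\le\tau_1$, the total change is at most $n^{12\epsilon}\sqrt\varpi\to0$. ∎

### A.7 Proof of Theorem A.1

We use the following result. It is specialized here to square matrices, and written for singular values instead of their squares. The equation for $m_t$ is [7, (2.8)] after the same change of variables.

**Theorem A.11** (Ding and Yang [6, Theorem V.3]). *Let $M$ be a deterministic $n\times n$ matrix with $\|M\|\le n^C$, and let $m$ be the normalized trace of the resolvent of its dilation. For a fixed $r$, let $\lambda_\star=\sigma_{r+1}(M)\in[c,C]$, with the first $r$ singular values exceeding $\lambda_\star+2c$. Suppose that, for $\kappa=|E-\lambda_\star|\le c$ and $\eta_*\le\eta\le c$,*
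$$\operatorname{Im}m(E+i\eta)\asymp\begin{cases}\sqrt{\kappa+\eta}&\text{if }E\le\lambda_\star,\\ \eta/\sqrt{\kappa+\eta}&\text{if }E\ge\lambda_\star.\end{cases}\tag{A.22}$$
*Let $n^\epsilon\eta_*\le t^2\le n^{-\epsilon}$. The measure whose Stieltjes transform solves $m_t(z)=m(z+tm_t(z))$ has a right edge $E_t$ near $\lambda_\star$, with density asymptotic to $\pi^{-1}a_t\sqrt{E_t-E}$ as $E\uparrow E_t$. If $Z_0$ has i.i.d. $\mathcal N(0,1/n)$ entries, then for fixed $k$,*
$$\Bigl((2na_t)^{2/3}\bigl(\sigma_{r+i}(M+\sqrt tZ_0)-E_t\bigr)\Bigr)_{i\le k}\Rightarrow(\mathfrak a_i)_{i\le k}.$$

Take $t=\tau_1$. Then $H_{\tau_1}=H'+\sqrt tZ$, where $H'$ has parameters $\tau=\tau_1$ and $\tau'=0$. Condition on a realization of $H'$ that satisfies Proposition A.9.

The first line of (A.22) is immediate from part 3 of that proposition. For the second, let $z'=\lambda_\star+i(\kappa+\eta)$. Every eigenvalue $\lambda$ satisfies $|\lambda-z|\asymp|\lambda-z'|$, so
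$$\operatorname{Im}m(z)/\eta\asymp\operatorname{Im}m(z')/(\kappa+\eta)\asymp(\kappa+\eta)^{-1/2}.$$

Next we identify $a_t$. The edge is the critical value of $\xi\mapsto\xi-tm(\xi)$, attained at the point $\xi_t$ just above $\lambda_\star$ where $tm'(\xi_t)=1$. A second-order expansion there gives $a_t^2=2/(t^3|m''(\xi_t)|)$. Define
$$\hat m(v)=\bigl(m(\lambda_\star+t^2v)-m^*\bigr)/t.$$
Proposition A.9 shows that $\hat m(v)\to\sqrt{v/\chi}$ for $\operatorname{Im}v>0$. On compact subsets of $\mathbb C\setminus(-\infty,0]$, the spectral representation gives $|\hat m'(v)|\le C\operatorname{Im}\hat m(i)$. By Vitali's theorem, the convergence extends to these sets, together with all derivatives.

The solution of $\hat m'(v)=1$ therefore tends to $1/(4\chi)$, and at that solution $t^3m''=\hat m''\to-2\chi$. Hence $a_t\to\chi^{-1/2}$. By Theorem A.11, the gaps of $H_{\tau_1}$ from index $r+1$ on, divided by $\chi^{1/3}(2n)^{-2/3}=\theta\Delta_n$, converge jointly to the Airy$_1$ gaps.

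It remains to transfer this to $H_0$. The variable $F^\circ$ is a bounded continuous function of the rescaled gaps. By Proposition A.10, its expectation has the same limit for $H_0$ as for $H_{\tau_1}$. With $U_q=(\lambda_{r+1}-\lambda_{r+q})/\eta_0$,
$$\mathbb P[U_q\ge d_1-d_q\text{ for }2\le q\le k]\ \le\ \frac{\mathbb EF^\circ}{d_1}\ \le\ \mathbb P[U_q>-d_q\text{ for }2\le q\le k].$$
Since $d_1>0$ and $d_2,\dots,d_k$ are arbitrary, the joint survival function of $(U_2,\dots,U_k)$ has the same limit for both matrices at every continuity point. Finally, $H_0$ is the dilation of $\theta N^{\rm res}+A_0$. This proves Theorem A.1. ∎
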